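# A subspace conjugate gradient method for Z-eigenvalues, with polylogarithmically many products for symmetric tensors of bounded effective dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cao, Yang, Li and Jiang stated that their accelerated conjugate gradient method for Z-eigenvalues satisfies $\liminf\|g_k\|=0$. We show that this requires a larger safeguard parameter, and we run the corrected method on expanding subspaces. Let the order of the symmetric tensor $\mathcal A$ be fixed, let $u_0$ be a unit starting vector with $\mathcal Au_0^m\neq0$, and put $\kappa=\|\mathcal A\|_F/|\mathcal Au_0^m|$. In exact arithmetic, the new method reaches relative residual $\varepsilon$ after $(\log(16/\varepsilon))^{O(\kappa^2)}$ tensor–vector products. The bound does not depend on the dimension and needs no nondegeneracy. The number of inner iterations, which involve only projected tensors, is polynomial in $\kappa/\varepsilon$. Given a positive lower bound for the largest Z-eigenvalue and a dominant subspace of fixed dimension, a second procedure approximates that eigenvalue with polylogarithmically many products. For deterministic algorithms and order three, its exponent is optimal up to an additive constant.

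**Keywords:** symmetric tensors; Z-eigenvalues; conjugate gradient; subspace method; global convergence; complexity

**Mathematics Subject Classification:** 15A18, 15A69, 65F15, 90C26

## 1. Introduction

Z-eigenvalues go back to Lim [1] and Qi [2]. They can be computed by the shifted power method [3], by unconstrained minimization [4], by projection on two-dimensional subspaces [5] and by Newton-type methods [6]. Cao, Yang, Li and Jiang [7] proposed an accelerated conjugate gradient (ACG) method. Their main result, [7, Theorem 4], asserts that $\liminf\|g_k\|=0$, without a rate. Xu, Li and Li [8] proved the same property for a feasible conjugate gradient method.

The fast rates in this literature depend on nondegeneracy of the limit. For example, Hu and Li [9] proved that the higher order power method converges linearly to a nondegenerate limit, and gave a sublinear rate in general. As far as we know, the best published bounds free of both nondegeneracy and the dimension come from general nonconvex optimization. They are $O(\varepsilon^{-5/3}\log(1/\varepsilon))$ gradients [10] and $\widetilde O(\varepsilon^{-4/3})$ Hessians [11]. On general smooth functions, deterministic first-order methods cannot improve the exponent $5/3$ [12]. Finding the largest Z-eigenvalue is NP-hard [13]. It can be approximated within $\varepsilon\|\mathcal A\|_F$, but in time exponential in a power of $1/\varepsilon$ [14].

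We show that the dependence on $\varepsilon$ becomes polylogarithmic when the eigenvalue is comparable with the Frobenius norm. Our results, for fixed order and exact arithmetic, are the following.

- Theorem 4 of [7] is false as stated (Example 1). A larger safeguard repairs it (Lemma 4).
- On expanding subspaces, the repaired method needs $(\log(16/\varepsilon))^{O(\kappa^2)}$ tensor–vector products for every symmetric tensor and every start with $\mathcal Au_0^m\ne0$. For every $a>0$ it also needs at most $C\kappa^C\varepsilon^{-a}$ products, where $C$ depends only on $a$ and the order (Theorem 2).
- If $\lambda_{\max}>0$ and $\|\mathcal A\|_F/\lambda_{\max}$ is at most a known constant, then $\lambda_{\max}$ can be approximated with a number of arithmetic operations polynomial in the dimension and in $\log(1/\varepsilon)$ (Theorem 3). Theorem 4 nearly matches the product count of this procedure in order three.

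The product bounds are of interest because they are uniform in the dimension. They need not improve on [10, 11] when $\kappa$ is large relative to $1/\varepsilon$.

Several ideas are borrowed. Minimization over accumulated gradients is used in [15]. Theorem 2 is a nonlinear relative of the fast convergence of conjugate gradients for compact perturbations of the identity [16]. Its proof combines a Lyapunov–Schmidt reduction, polynomial approximation of analytic solution sets as in [17], and a volume argument adapted from the analysis of greedy algorithms [18]. The point that makes these tools work here is that the new search vector lies much closer to a fixed small subspace than to the current one.

Section 2 gives the approximation theorem and the outer method. Section 3 gives the inner algorithm and the convergence results. Section 4 contains examples and the lower bound.

## 2. A subspace method for the Z-eigenvalues of symmetric tensors

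Let $\mathbb S^{[m,n]}$ be the space of real symmetric tensors of order $m\ge2$ and dimension $n$, and put $p=m-1$. For $\mathcal A\in\mathbb S^{[m,n]}$, the vector $\mathcal A[v_1,\dots,v_p]$ is obtained by contracting $p$ indices. A *product* is one evaluation of $\mathcal Ax^p=\mathcal A[x,\dots,x]$. We write $\mathcal Ax^m=x^{\rm T}\mathcal Ax^p$, and $\mathbf A$ for the $n\times n^p$ unfolding, so that $\mathcal Ax^p=\mathbf Ax^{\otimes p}$.

By Banach's theorem [19], $\|\mathcal A\|=\max_{\|x\|=1}|\mathcal Ax^m|$ equals the norm of $\mathcal A$ as a multilinear form. It is at most the Frobenius norm $\|\mathcal A\|_F$.

**Definition 1.** A pair $(\lambda,u)$ with $\|u\|=1$ and $\mathcal Au^p=\lambda u$ is a Z-eigenpair [2], and $\lambda_{\max}=\max_{\|u\|=1}\mathcal Au^m$ is the largest Z-eigenvalue. For a unit vector $u$ with $\mathcal Au^m>0$, put
$$\lambda(u)=\mathcal Au^m,\qquad R(u)=\lambda(u)^{-1}\mathcal Au^p-u .$$
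We call $(\lambda(u),u)$ an *$\varepsilon$-eigenpair* if $\|R(u)\|\le\varepsilon$.

Note that $R(u)\perp u$. As in [4, 7], we minimize
$$f(x)=\frac1{2m}\|x\|^{2m}-\frac1m\mathcal Ax^m,\qquad \nabla f(x)=\|x\|^{2m-2}x-\mathcal Ax^p. \tag{2.1}$$

**Lemma 1.** We have $f\ge-\|\mathcal A\|^2/(2m)$. If $\mu>0$ and $f(x)\le-\mu^2/(2m)$, then $x\ne0$, and $\lambda=\mathcal A(x/\|x\|)^m$ satisfies
$$\lambda\ge\mu,\qquad \|x\|^m\le2\|\mathcal A\|,\qquad \lambda\|x\|^m\ge\mu^2/2 .$$

*Proof.* We have $f(0)=0$. For $\xi=\|x\|^m>0$, we have $2mf(x)=\xi^2-2\lambda\xi\ge-\lambda^2$. The hypothesis reads $2\lambda\xi\ge\xi^2+\mu^2$. The right side is at least each of $2\mu\xi$, $\xi^2$ and $\mu^2$. □

**Definition 2.** Let $0<\mu\le\lambda_{\max}$. Let $W\subset\mathbb R^n$ be a subspace with orthogonal projector $P$, and put $Q=I-P$. We call $W$ *$\mu$-dominant* if
$$\|Q\mathcal A[v_1,\dots,v_p]\|\le\frac{\mu}{24m}\|v_1\|\cdots\|v_p\|\quad\text{for all }v_1,\dots,v_p\in\mathbb R^n. \tag{2.2}$$
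The *effective dimension* $D(\mathcal A,\mu)\ge1$ is the least dimension of such a subspace.

**Lemma 2.** Put $\kappa=\|\mathcal A\|_F/\mu$. A $\mu$-dominant subspace of dimension at most $(24m\kappa)^2$ exists, and it can be found in $O(n^{m+1}+n^4)$ arithmetic operations.

*Proof.* Put $H=\mathbf A\mathbf A^{\rm T}$ and $\gamma=\mu/(24m)$, and start from $W=\{0\}$. If $\gamma^2I-QHQ$ is not positive semidefinite, symmetric Gaussian elimination gives a vector on which this form is negative. Projecting by $Q$ and normalizing gives a unit vector $v\perp W$ with $v^{\rm T}Hv>\gamma^2$. Add $v$ to $W$ and repeat.

Since $\operatorname{tr}H=\|\mathcal A\|_F^2$, at most $\min\{n,(24m\kappa)^2\}$ vectors are added. At the end the operator norm of $Q\mathbf A$ is at most $\gamma$, which implies (2.2). □

The next theorem is the basis of our analysis.

**Theorem 1.** Let $0<\mu\le\lambda_{\max}$, $\kappa=\|\mathcal A\|_F/\mu$ and $0<\delta<1$. There is a subspace $S$ such that every unit vector $u$ with $\mathcal Au^m\ge\mu$ satisfies
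$$\operatorname{dist}\big(\lambda(u)^{-1}\mathcal Au^p,\,S\big)\le\tfrac17\|R(u)\|+\delta . \tag{2.3}$$
It can be chosen to satisfy either of the following bounds.

(i) $\dim S\le(m\ell)^{D(\mathcal A,\mu)}$, where $\ell$ is any integer with $8^{-\ell}\le\delta$.

(ii) $\dim S\le C_{m,j}\,\kappa^{2\nu_j/j}\delta^{-2/j}$, where $j\ge1$ is any integer and $\nu_j=1+p+\dots+p^{j-1}$.

*Proof.* Let $W$ be $\mu$-dominant of dimension $D$. Then $B=\mu^{-1}Q\mathcal A$ has multilinear norm at most $1/(24p)$. For $z\in W$, define
$$X_0(z)=z,\qquad X_{j+1}(z)=\sum_{j_1+\dots+j_p=j}B[X_{j_1}(z),\dots,X_{j_p}(z)], \tag{2.4}$$
$$c_0=1,\qquad c_{j+1}=\frac1{3p}\sum_{j_1+\dots+j_p=j}c_{j_1}\cdots c_{j_p}.$$
By induction, $X_j$ is the diagonal of a multilinear map with $1+j(p-1)$ arguments and norm at most $8^{-j}c_j$. The partial sums $\Sigma_J=\sum_{j\le J}c_j$ satisfy $\Sigma_{J+1}\le1+\Sigma_J^p/(3p)$. Since $(1+1/p)^p<3$, induction gives $\sum_jc_j\le1+1/p$.

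On $\Omega=[0,1]\times\{z\in W:\|z\|\le1\}$, put
$$X(t,z)=\sum_{j\ge0}t^jX_j(z),\qquad Y_\ell(t,z)=\sum_{j=0}^{\ell}t^jX_j(z).$$
The series converges absolutely, and
$$\|X\|\le1+1/p,\qquad X=z+tBX^p,\qquad\|X-Y_\ell\|\le8^{-\ell}. \tag{2.5}$$
Since $j8^{-j}\le1/8$, we also have $\|\partial_tY_\ell\|\le1/8$ and $\|\partial_zY_\ell\|\le9/8$. Thus $Y_\ell$ is $2$-Lipschitz on $\Omega$.

Now let $u$ be as in the statement. Put $R=R(u)$, $t=\mu/\lambda(u)$, $z=Pu$ and $\Phi(x)=z+tBx^p$. On the ball of radius $1+1/p$, the map $\Phi$ has Lipschitz constant at most $(1+1/p)^{p-1}/24\le1/8$. It fixes $X=X(t,z)$, and $\Phi(u)=u+QR$. Hence $\|u-X\|\le\|R\|+\frac18\|u-X\|$, and therefore
$$\|u-X\|\le\tfrac87\|R\|,\qquad\|\Phi(u)-X\|\le\tfrac17\|R\|. \tag{2.6}$$
Moreover, $\lambda(u)^{-1}\mathcal Au^p=\Phi(u)+PR$. So (2.3) holds for every subspace $S\supset W$ whose distance from each point of $X(\Omega)$ is at most $\delta$.

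(i) Take $D=D(\mathcal A,\mu)$, and let $S$ be spanned by the vector coefficients of $X_0,\dots,X_\ell$. It contains $W$ and $Y_\ell(\Omega)$. Each of these $\ell+1$ polynomials is homogeneous of degree at most $1+\ell(m-2)$ in $D$ variables. Hence
$$\dim S\le(\ell+1)\big(2+\ell(m-2)\big)^{D-1}\le(m\ell)^D.$$

(ii) Take $W$ from Lemma 2, and note that $\kappa\ge1$. Define matrices
$$T_0=2I,\qquad T_{j+1}=\sqrt2\,\big[\,P,\ \ \mu^{-1}Q\mathbf A\,T_j^{\otimes p}\,\big].$$
By (2.5) and induction, $X(\Omega)$ lies in the image of the unit ball under $T_j$.

Let $|T|_a$ denote the $\ell^a$ quasi-norm of the singular values of $T$, with $2/0=\infty$. We use three standard facts [20]:

- $|T^{\otimes p}|_a=|T|_a^p$;
- $|TT'|_a\le|T|_b|T'|_c$ when $1/a=1/b+1/c$;
- $|T+T'|_a\le C_a(|T|_a+|T'|_a)$.

They give
$$|T_{j+1}|_{2/(j+1)}\le C_j\Big((24m\kappa)^{j+1}+\kappa\,|T_j|_{2/j}^{\,p}\Big).$$
With $\nu_0=0$ we have $\nu_{j+1}=1+p\nu_j\ge j+1$, so $|T_j|_{2/j}\le C_{m,j}\kappa^{\nu_j}$. At most $(|T_j|_{2/j}/\delta)^{2/j}$ singular values of $T_j$ exceed $\delta$. Let $S$ be spanned by $W$ and the corresponding left singular vectors. □

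The outer method uses neither $W$ nor $S$. Below, $\Pi_k$ is the orthogonal projector onto $V_k$.

**Algorithm 1.**

*Step 0:* Choose $0<\varepsilon<1$ and a unit vector $u_0$ with $\mu=\mathcal Au_0^m>0$. Put $x=\mu^{1/m}u_0$, $V_0=\operatorname{span}\{u_0\}$ and $k=0$.

*Step 1:* Starting from $x$, apply the SACG algorithm of Section 3 to $f|_{V_k}$ until the current point $x$ satisfies $\|\Pi_kR(x/\|x\|)\|\le\varepsilon/2$. Put $u_k=x/\|x\|$.

*Step 2:* If $\|R(u_k)\|\le\varepsilon$, return $(\lambda(u_k),u_k)$.

*Step 3:* Put $V_{k+1}=V_k+\operatorname{span}\{\mathcal Au_k^p\}$, increase $k$ by one, and go to Step 1.

**Remark 1.** If $\mathcal Au_0^m<0$, replace $\mathcal A$ by $-\mathcal A$. Thus almost every start is admissible when $\mathcal A\ne0$. The initial value of $f$ is $-\mu^2/(2m)$, so Lemma 1 keeps descent iterates away from zero. No shifted problem is needed.

**Remark 2.** Let $v_0,\dots,v_K$ be the orthonormal basis built in $K$ enlargements. The homogeneous map $x\mapsto\mathcal Ax^p$ on $V_K$ is determined, by interpolation on the simplex lattice, from its values at the points $v_{i_1}+\dots+v_{i_p}$. These point sets are nested as $K$ grows. Hence the whole run needs at most $(K+1)^{m-1}$ products. Step 1 uses only the projected tensor, which has dimension $k+1$.

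For a stored dense tensor of fixed order, one can instead contract $\mathcal A$ with the new basis vector and then with the basis. An enlargement then costs $O(n^m)$ operations, the same order as one gradient of (2.1).

## 3. A safeguarded conjugate gradient algorithm and the convergence of the method

In this section $g_i=\Pi_k\nabla f(x_i)$. We keep the recurrences of [7]:
$$x_{i+1}=x_i+s_i,\quad s_i=\alpha_id_i,\quad d_0=-g_0,\quad d_{i+1}=-\theta_{i+1}g_{i+1}+\beta_{i+1}s_i, \tag{3.1}$$
$$\beta_{i+1}=\frac{\|g_{i+1}\|^2s_i^{\rm T}y_i}{(g_i^{\rm T}s_i)^2},\qquad
\theta_{i+1}=\max\Big\{\tau,\ \frac{\beta_{i+1}s_i^{\rm T}y_i+s_i^{\rm T}g_{i+1}}{y_i^{\rm T}g_{i+1}}\Big\}. \tag{3.2}$$
Here $y_i=g_{i+1}-g_i$, and we take $\theta_{i+1}=\tau$ if $y_i^{\rm T}g_{i+1}=0$. The stepsize $\alpha_i>0$ satisfies the strong Wolfe conditions
$$f(x_{i+1})\le f(x_i)+\rho g_i^{\rm T}s_i,\qquad|g_{i+1}^{\rm T}d_i|\le-\sigma g_i^{\rm T}d_i, \tag{3.3}$$
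where $0<\rho<\sigma<1$. The safeguard in [7] is $\tau=\frac12+2\sigma^2$. We require instead
$$\tau>(1+\sigma)^2,\qquad\text{so that}\qquad q:=\frac{1+\sigma}{\tau-\sigma(1+\sigma)}\in(0,1). \tag{3.4}$$

The next recursion is of the type used by Dai and Yuan [21].

**Lemma 3.** Under (3.4), as long as the gradients are nonzero, each $d_i$ is a descent direction. The vectors $w_i=d_i/(-g_i^{\rm T}d_i)$ satisfy $\|w_0\|=\|g_0\|^{-1}$ and
$$\|w_{i+1}\|^2\le\|g_{i+1}\|^{-2}+q^2\|w_i\|^2 .$$

*Proof.* Suppose that $d_i$ is a descent direction. Write $g=g_{i+1}$, $\theta=\theta_{i+1}$ and $r=g^{\rm T}w_i\in[-\sigma,\sigma]$. Then $\beta_{i+1}s_i=(1+r)\|g\|^2w_i$, and so
$$-g^{\rm T}d_{i+1}=\big(\theta-r(1+r)\big)\|g\|^2>0.$$
It follows that
$$w_{i+1}=-\frac g{\|g\|^2}+\frac{1+r}{\theta-r(1+r)}\Big(w_i-\frac{r\,g}{\|g\|^2}\Big). \tag{3.5}$$
The bracket is the projection of $w_i$ onto $g^\perp$, and its coefficient lies in $(0,q]$. □

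**SACG algorithm** (safeguarded ACG)

*Step 0:* Take $x_0\in V_k$ and parameters satisfying (3.4). Put $d_0=-g_0$ and $i=0$.

*Step 1:* If $\|\Pi_kR(x_i/\|x_i\|)\|\le\varepsilon/2$, return $x_i$. Otherwise choose any $\alpha_i$ satisfying (3.3) and form $x_{i+1}$.

*Step 2:* Form $d_{i+1}$ from (3.1) and (3.2), increase $i$ by one, and go to Step 1.

Suitable stepsizes exist because $f$ is smooth and bounded below.

**Lemma 4.** The total number of SACG steps in a run of Algorithm 1 is at most
$$\frac{96}{\rho(1-\sigma)(1-q^2)}\Big(\frac{\|\mathcal A\|}\mu\Big)^4\varepsilon^{-2}. \tag{3.6}$$

*Proof.* The values of $f$ do not increase, so Lemma 1 applies to every iterate. The iterates lie in the ball of radius $b=(2\|\mathcal A\|)^{1/m}$, on which
$$\|\nabla^2f\|\le(2m-1)b^{2m-2}+(m-1)\|\mathcal A\|b^{m-2}\le M:=3mb^{2m-2}.$$
Let a step be taken from $x_i$, and put $u=x_i/\|x_i\|$. The component of $g_i$ orthogonal to $u$ is $-\lambda(u)\|x_i\|^{m-1}\Pi_kR(u)$. By Lemma 1,
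$$\|g_i\|\ge\eta:=\mu^2\varepsilon/(4b).$$
The same bound holds at the earlier steps of this call, so Lemma 3 gives $\|w_i\|^2\le\eta^{-2}/(1-q^2)$.

By (3.3), $(1-\sigma)(-g_i^{\rm T}d_i)\le y_i^{\rm T}d_i\le M\alpha_i\|d_i\|^2$. Hence
$$f(x_i)-f(x_{i+1})\ge\frac{\rho(1-\sigma)}{M\|w_i\|^2}\ge\frac{\rho(1-\sigma)(1-q^2)\eta^2}{M}.$$
The total decrease over all calls is at most $\|\mathcal A\|^2/(2m)$, which gives (3.6). □

**Lemma 5.** Let $S$ be a subspace of dimension $N$, and let $\Gamma\ge1$. Suppose that $h_0,\dots,h_{K-1}$ satisfy
$$\|h_k\|\le\Gamma,\qquad\operatorname{dist}(h_k,S)\le\tfrac14,\qquad\operatorname{dist}\big(h_k,\operatorname{span}\{h_j:j<k\}\big)\ge1 .$$
Then $K\le N\log_2(4\Gamma)$.

*Proof.* The last condition gives $\|h_0\wedge\dots\wedge h_{K-1}\|\ge1$. Split each $h_k$ into its components in $S$ and $S^\perp$, and expand the exterior product into $2^K$ terms. A term with more than $N$ factors in $S$ vanishes. A term with $i\le N$ such factors has norm at most $\Gamma^i4^{-(K-i)}\le4^{-K}(4\Gamma)^N$. Hence $1\le2^{-K}(4\Gamma)^N$. □

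We can now prove the main result.

**Theorem 2.** Let $\mathcal A\in\mathbb S^{[m,n]}$, let $u_0$ be a unit vector with $\mu=\mathcal Au_0^m>0$, and let $0<\varepsilon<1$. Put
$$\kappa=\|\mathcal A\|_F/\mu,\qquad D=D(\mathcal A,\mu)\le(24m\kappa)^2,\qquad L=\lceil\log_2(16/\varepsilon)\rceil .$$
Assume (3.4). For every choice of stepsizes satisfying (3.3), Algorithm 1 returns an $\varepsilon$-eigenpair with $\lambda\ge\mu$. The number $K$ of enlargements satisfies
$$K\le L\,(mL)^D \tag{3.7}$$
and, for every integer $j\ge1$,
$$K\le C_{m,j}\,\kappa^{2\nu_j/j}\,\varepsilon^{-2/j}L . \tag{3.8}$$
The run uses at most $(K+1)^{m-1}$ products. Its inner steps take place in dimension at most $K+1$, and their number is bounded by (3.6).

*Proof.* Each call of SACG terminates by Lemma 4, and $\lambda(u_k)\ge\mu$ by Lemma 1. Suppose that Step 3 is executed for $k=0,\dots,K-1$, and put $R_k=R(u_k)$. Then $\|R_k\|>\varepsilon$ and $\|\Pi_kR_k\|\le\varepsilon/2$, so
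$$\omega_k:=\|(I-\Pi_k)R_k\|\ge\tfrac{\sqrt3}2\|R_k\| .$$
Define
$$h_k=\frac{\mathcal Au_k^p}{\lambda(u_k)\,\omega_k}=\frac{u_k+R_k}{\omega_k}.$$
Since $u_k\in V_k$, we have $\operatorname{dist}(h_k,V_k)=1$. The vectors $h_0,\dots,h_{k-1}$ lie in $V_k$. Also,
$$\|h_k\|\le\tfrac2{\sqrt3}\big(1+\varepsilon^{-1}\big)\le4/\varepsilon .$$
Take $S$ from Theorem 1 with $\delta=\varepsilon/16$. By (2.3),
$$\operatorname{dist}(h_k,S)\le\frac{\|R_k\|/7+\varepsilon/16}{\omega_k}\le\frac2{\sqrt3}\Big(\frac17+\frac1{16}\Big)<\frac14 .$$
Lemma 5 with $\Gamma=4/\varepsilon$ now gives $K\le L\dim S$. Theorem 1(i) with $\ell=L$ yields (3.7), and Theorem 1(ii) yields (3.8). In particular the algorithm stops, and it can stop only in Step 2. The remaining counts follow from Remark 2 and Lemma 4. □

Taking $j>2(m-1)/a$ in (3.8) gives the bound $C\kappa^C\varepsilon^{-a}$ stated in the introduction.

Algorithm 1 need not find the largest eigenvalue. However, the series (2.4) supplies a start from which it does so approximately. We use Renegar's theorem [22]: the solvability of $k$ real polynomial equations and inequalities, of degree at most $\Delta\ge2$ in $v$ variables, can be decided with $(k\Delta)^{O(v)}$ arithmetic operations and comparisons.

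**Theorem 3.** Suppose that we are given $0<\mu\le\lambda_{\max}$, a number $\kappa\ge\|\mathcal A\|_F/\mu$, and an orthonormal basis of a $\mu$-dominant subspace of dimension $D$. Let $0<\varepsilon<1$ and $\ell=\lceil\log_8(16m\kappa/\varepsilon)\rceil$. A unit vector $u$ with
$$\mathcal Au^m\ge(1-\varepsilon)\lambda_{\max}$$
and the value $\mathcal Au^m$ can be computed deterministically with at most $(m^2\ell)^{D+2}$ products and $n(mD\ell)^{O(D)}$ further real arithmetic operations, square roots included. Started from $u$, Algorithm 1 returns an $\varepsilon$-eigenpair with $\lambda\ge(1-\varepsilon)\lambda_{\max}$.

*Proof.* We use the notation of the proof of Theorem 1, and put $\delta=\varepsilon/(16m\kappa)$.

For $j\le\ell$, the polynomial $\mathcal AY_j^p$ has degree at most $p^2\ell$ in each of its $D+1$ variables. Once $Y_j$ is known, interpolation on a grid determines this polynomial from $(m^2\ell)^{D+1}$ products. By (2.4), $X_{j+1}$ is the coefficient of $t^j$ in $\mu^{-1}Q\mathcal AY_j^p$. So $\ell+1\le m^2\ell$ rounds give the coefficients of $Y=Y_\ell$, of $\|Y\|^2$ and of $\mathcal AY^m$.

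For a number $\gamma$, consider the system
$$(t,z)\in\Omega,\qquad0\le\xi\le2,\qquad\xi^2\|Y(t,z)\|^2=1,\qquad\xi^m\mathcal AY(t,z)^m\ge\gamma . \tag{3.9}$$
Let $u^*$ be a Z-eigenvector for $\lambda_{\max}$. By (2.6), $u^*\in X(\Omega)$. By (2.5), some value of $Y$ lies within $\delta$ of $u^*$, and its normalization lies within $2\delta$. On the unit sphere, $\mathcal Ax^m$ has Lipschitz constant at most $m\|\mathcal A\|\le m\kappa\lambda_{\max}$. Thus (3.9) is solvable for $\gamma=(1-\varepsilon/8)\lambda_{\max}$. Bisection on $[0,\kappa\mu]$ finds, with $O(\ell)$ decisions, a value $\gamma\ge(1-\varepsilon/2)\lambda_{\max}$ for which it is solvable.

Fix this $\gamma$. Confine $(t,z)$ to a box, and halve its sides in turn while preserving solvability, until its diameter is at most $\delta$. Let $(t',z')$ be the projection of its center onto $\Omega$. This point is within $\delta$ of a solution $(t,z)$, at which $\|Y\|\ge1/2$. Since $Y$ is $2$-Lipschitz, the normalization $u$ of $Y(t',z')$ is within $8\delta$ of that of $Y(t,z)$. Therefore
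$$\mathcal Au^m\ge\gamma-8m\kappa\delta\lambda_{\max}\ge(1-\varepsilon)\lambda_{\max}.$$

There are $O(D(\ell+\log D))$ decisions. Each involves $O(D)$ polynomials of degree $O(m^2\ell)$ in $D+2$ variables, so Renegar's theorem gives the operation count. The last assertion follows from Theorem 2. □

If $\lambda_{\max}\ge\|\mathcal A\|_F/\kappa>0$ for a known constant $\kappa$, take $\mu=\|\mathcal A\|_F/\kappa$ and obtain the subspace from Lemma 2. For fixed $m$, the cost of computing $u$ is then polynomial in $n$ and $\log(1/\varepsilon)$.

## 4. Examples and a lower bound

The examples are analytical, and we report no numerical experiments.

**Example 1** (failure of [7, Theorem 4]). Take the values $\rho=1/10$ and $\sigma=1/2$ used in [7], so that the safeguard there is $\tau=1$. We run (3.1)–(3.3) on all of $\mathbb R^2$, with stopping tolerance zero, for
$$\mathcal A(a,b)^3=b^3+\tfrac{21}2a^2b-3a^3 .$$
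Write $g=\nabla f$ and $G=\nabla^2f$. Then
$$g(a,1)=\big(a(a^4+2a^2+3a-6),\ a^2(a^2-\tfrac32)\big).$$
At $\bar x=(1,1)$ we have $g(\bar x)=(0,-\frac12)$ and $G(\bar x)e_1=(11,1)$. Choose a ball $\mathcal N$ about $\bar x$ and an open cone $\mathcal C$ about $e_1$ such that
$$10\le v^{\rm T}G(x)v\le12,\qquad g(x')^{\rm T}G(x)v<0,\qquad\|g(x)\|\ge\tfrac14$$
for all $x,x'\in\mathcal N$ and all unit vectors $v\in\mathcal C$.

Start at $x_0=(\zeta,1)$ with $\zeta>0$ small. As $\zeta\to0$, we have $d_0/\|d_0\|\to e_1$ and $\|w_0\|\to\infty$. By the implicit function theorem, the first search ray contains a point $x_1\to\bar x$ with $g_1^{\rm T}d_0=0$. This step satisfies (3.3), because $f(x_1)-f(x_0)\to-4/3$ while $g_0^{\rm T}s_0\to0$. It gives $\theta_1=1$ and $w_1=w_0-g_1/\|g_1\|^2$.

For $i\ge1$, take the first step for which $g_{i+1}^{\rm T}w_i=1/4$. Suppose that $x_i$ lies in the concentric ball of half the radius, that $w_i\in\mathcal C$, and that $\|w_i\|$ is large. The slope along $w_i/\|w_i\|$ must rise from $-1/\|w_i\|$ to $1/(4\|w_i\|)$, so $\|s_i\|\le1/(8\|w_i\|)$. Hence
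$$f(x_{i+1})-f(x_i)\le g_i^{\rm T}s_i+6\|s_i\|^2\le\tfrac14g_i^{\rm T}s_i,$$
and (3.3) holds. The fraction inside the maximum in (3.2) has a positive numerator and a negative denominator, so $\theta_{i+1}=1$. The identity (3.5) becomes
$$w_{i+1}=\tfrac{20}{11}w_i-\tfrac{16}{11}\,g_{i+1}/\|g_{i+1}\|^2 .$$
Thus $\|(11/20)^{i-1}w_i-w_1\|\le64/9$ as long as these suppositions hold. For small $\zeta$, this keeps $w_i$ large and inside $\mathcal C$, and makes $\sum_{i\ge1}\|s_i\|$ as small as we wish. By induction the suppositions hold forever. Therefore $\|g_i\|\ge1/4$ for all $i\ge1$.

**Example 2** (bounded $\kappa$). Let $a_{i_1\cdots i_m}=(i_1+\dots+i_m)^{-s}$ with $s>m/2$, and take $u_0=e_1$. Then $\mu=m^{-s}$ and $\|\mathcal A\|_F^2\le\sum_{k\ge1}k^{m-1-2s}<\infty$. So (3.7) gives one polylogarithmic bound for all dimensions.

**Example 3** (the spectral norm does not suffice). Let $m=2$, let $\mathcal A$ be tridiagonal with diagonal entries $2$ and off-diagonal entries $1$, and take $u_0=e_1$. Then $\|\mathcal A\|/\mu\le2$ and $V_K\subset\operatorname{span}\{e_1,\dots,e_{K+1}\}$.

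Suppose that $K+2\le n$, and let $r=\mathcal Au-\lambda u$ for the returned pair. Since $0\le\lambda\le4$, solving the three-term recurrence backwards gives $|u_i|\le\sum_{j>i}(j-i)|r_j|$ for the coordinates of $u$. Hence $1\le(K+2)^2\|r\|\le4\varepsilon(K+2)^2$. So Algorithm 1 has no polylogarithmic bound that depends only on $\|\mathcal A\|/\mu$.

Finally, the exponent $D+2$ in Theorem 3 cannot be replaced by a number smaller than $D-2$.

**Theorem 4.** Fix $d\ge2$, and put $m=3$, $\mu=1/3$, $\kappa=2\sqrt d$ and $D=d+1$. Consider a deterministic algorithm that receives the data of Theorem 3, accesses $\mathcal A$ only through products, and always returns $\lambda_{\max}$ with relative error at most $\varepsilon$. For all sufficiently small $\varepsilon$, on some input it uses at least
$$c_d\,(L/\log L)^{D-2}$$
products, where $L=\lceil\log_2(16/\varepsilon)\rceil$ and $c_d>0$ depends only on $d$.

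*Proof.* Let $E_j$ be the space of symmetric tensors of order $j$ on $\mathbb R^d$, with the Frobenius inner product. For $\ell\ge2$, put
$$\mathbb R^n=E_0\oplus\dots\oplus E_\ell,\qquad n=\tbinom{\ell+d}d,\qquad W=E_0\oplus E_1,\qquad c=\frac1{500n}.$$
For $x=(x_0,\dots,x_\ell)$ and a unit tensor $\psi\in E_\ell$, define
$$\mathcal Ax^3=x_0\|x_1\|^2+c\sum_{j=1}^{\ell-1}\langle x_{j+1},x_1\otimes x_j\rangle,\qquad
\mathcal A_\psi x^3=\mathcal Ax^3+c\langle\psi,x_\ell\rangle^3 .$$
The tensor of $x_0\|x_1\|^2$ has range in $W$ and Frobenius norm $\sqrt{d/3}$. The other terms have total Frobenius norm at most $c\sqrt{dn}+c\le1/250<\mu/72$. So for both tensors, $W$ is $\mu$-dominant and the Frobenius norm is at most $\kappa\mu$. Their largest eigenvalues are within $1/250$ of $2/(3\sqrt3)$, and thus lie in $(1/3,1/2)$.

By the Cauchy–Schwarz inequality, $\lambda=\lambda_{\max}(\mathcal A)$ is the maximum of
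$$\varphi(b)=b_0b_1^2+c\,b_1\sum_{j=1}^{\ell-1}b_jb_{j+1}$$
over unit vectors $b$. Choose a maximizer $b\ge0$. For every unit vector $v\in\mathbb R^d$, the point $(b_jv^{\otimes j})_j$ attains $\lambda$. We have $b_1^2\ge\lambda-c\ge1/4$. The Lagrange condition $\nabla\varphi(b)=3\lambda b$ gives $3\lambda b_{j+1}\ge cb_1b_j$ for $1\le j<\ell$. Hence $b_\ell\ge(c/3)^\ell$.

Suppose that on $\mathcal A$ the algorithm uses fewer than $\dim E_\ell=\binom{\ell+d-1}{d-1}$ products. Choose $\psi$ orthogonal to the last block of every query. Then $\mathcal A$ and $\mathcal A_{\pm\psi}$ give the same answers, and hence the same output.

Some entry of $\psi$ has modulus at least $d^{-\ell/2}$. By Banach's theorem, after a change of the sign of $\psi$ if necessary, $\langle\psi,v^{\otimes\ell}\rangle\ge d^{-\ell/2}$ for some unit vector $v$. Therefore
$$\lambda_{\max}(\mathcal A_\psi)-\lambda_{\max}(\mathcal A)\ge\gamma_\ell:=c\Big(\frac c{3\sqrt d}\Big)^{3\ell}.$$
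Both eigenvalues are below $1/2$, so if $\varepsilon<\gamma_\ell$ the common output is wrong for one of the two tensors. Since $\log(1/\gamma_\ell)=O_d(\ell\log\ell)$, we can take $\ell$ proportional to $L/\log L$. The bound follows from $\dim E_\ell\ge\ell^{d-1}/(d-1)!$. □

## 5. Conclusions

The ACG method of [7] becomes globally convergent once its safeguard exceeds $(1+\sigma)^2$. On expanding subspaces, it finds an approximate Z-eigenpair with polylogarithmically many products whenever the effective dimension at the starting value is bounded. This holds uniformly in $n$ and includes degenerate and nonisolated eigenvectors. Given a dominant subspace, the same reduction approximates a positive largest Z-eigenvalue, with a nearly optimal exponent in order three.

Our lower bound concerns only the largest eigenvalue. We do not know whether the exponent must also grow with the effective dimension when any eigenpair is acceptable. The constants have not been optimized, and the effect of rounding errors remains to be studied.
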